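\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\diam}{\operatorname{diam}}

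\title[Effective Dimension of Stochastic Proximal Estimators]{The Effective Dimension of Stochastic Proximal and Projection Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask which dimension governs the error of the barycentric estimators of proximal mappings and metric projections. The known bounds for nonsmooth data are of order $\sqrt{n\delta}$, where $n$ is the ambient dimension. We prove that $n$ can be replaced by an effective dimension which, for a polyhedron, is the expected codimension of the face onto which a Gaussian sample projects. The new bound is attained, up to a universal factor, by every convex cone: the squared norm of the Gaussian barycenter of a solid cone lies between $1/2$ and $8/3$ times the statistical dimension of its polar. This gives the size of the $\sqrt\delta$ coefficient for all polyhedral functions and at all boundary points of convex sets. We also determine, up to universal constants and for every $\delta>0$, the worst-case error over the convex functions whose subgradients lie in an arbitrary compact convex set. Optimal dimension-free rates of order $\delta^{1/4}$ follow. The main tool is a Wasserstein inequality between a Gibbs measure and the law of a randomly perturbed proximal point.
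\end{abstract}

\maketitle

\section{Introduction}

The proximal mapping of Moreau \cite{Moreau} is the basic step of many methods in nonsmooth optimization (see \cite{BC}). If $f\colon\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and $\rho$-weakly convex, and $0<\lambda<1/\rho$, then
\[
g(y):=f(y)+\frac{1}{2\lambda}\|x-y\|^2
\]
is strongly convex with modulus $\mu:=\frac1\lambda-\rho$, and its minimizer is $\prox_{\lambda f}(x)$. When only values of $f$ are available, this point can be replaced by a weighted average of Gaussian perturbations of $x$,
\begin{equation}\label{eq:mdelta}
m_\delta(x):=\frac{\E_{Y\sim\mathcal N(x,\delta\lambda I)}\big[Y\exp(-f(Y)/\delta)\big]}{\E_{Y\sim\mathcal N(x,\delta\lambda I)}\big[\exp(-f(Y)/\delta)\big]},\qquad \delta>0.
\end{equation}
This is the mean of the Gibbs measure $\sigma_\delta$ with density proportional to $e^{-g/\delta}$. For the indicator of a closed convex set $C$ and $\lambda=1$, it is the smoothed projection
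\[
p_\delta(x):=\E[Y\mid Y\in C],\qquad Y\sim\mathcal N(x,\delta I).
\]

These estimators were developed as zeroth-order methods in \cite{OHF,TFHO}. For convex $f$, an error bound of order $\sqrt{n\delta}$ goes back to Darbon and Langlois \cite{DL}; see also \cite{DCF}. Morales, P\'erez-Aros and Vilches \cite{MPV} proved that
\begin{equation}\label{eq:known}
\|m_\delta(x)-\prox_{\lambda f}(x)\|\le\sqrt{\frac{n\delta}{\mu}}
\end{equation}
whenever $\dom f$ has nonempty interior. They showed that \eqref{eq:known} is sharp by means of two examples, a separable hinge function and a thin circular cone. Contador, P\'erez-Aros and Vilches \cite{CPV} then replaced $\sqrt n$ by the optimal constant $\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$, which is asymptotic to $\sqrt n$.

The worst case over all functions is therefore known. However, $\sqrt{n\delta/\mu}$ is also the bound on the distance from a \emph{single} sample of $\sigma_\delta$ to the proximal point. It gives no credit for averaging, and it does not distinguish a half-space from a thin cone. This raises a question: \emph{what does the factor $n$ count, and what replaces it for a given function or set?}

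\subsection*{Our contributions: the effective dimension and matching lower bounds}
We show that the error is controlled by the number of directions that the proximal mapping contracts, averaged over the Gaussian samples. For convex $f$, this number is
\[
n_\delta(x):=n-\E_{Y\sim\mathcal N(x,\delta\lambda I)}\big[\dv\prox_{\lambda f}(Y)\big]\in[0,n];
\]
see Definition~\ref{def:eff} for the weakly convex case. For a polyhedron $C$, it is at most the expected number of constraints that are active at $\proj_C(Y)$.

\smallskip
\noindent\textbf{(i) A bound without the ambient dimension.}
Under the hypotheses of \eqref{eq:known}, we prove that, for all $x$ and all $\delta>0$,
\begin{equation}\label{eq:main}
\|m_\delta(x)-\prox_{\lambda f}(x)\|\le\sqrt{\frac83\cdot\frac{n_\delta(x)\,\delta}{\mu}} .
\end{equation}
We also show that $\sigma_\delta$ lies within Wasserstein distance $\sqrt{n_\delta(x)\delta/\mu}$ of the law of a perturbed proximal point. For sets, this compares conditioning a Gaussian vector on $C$ with projecting it onto $C$.

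\smallskip
\noindent\textbf{(ii) Two-sided estimates for cones and polyhedra.}
Every closed convex cone $K$ with nonempty interior attains \eqref{eq:main} at its vertex, up to a universal factor. Namely, if $Z\sim\mathcal N(0,I)$ and $\sd$ denotes the statistical dimension, then
\[
\tfrac12\sd(K^\circ)\le\big\|\E[Z\mid Z\in K]\big\|^2\le\tfrac83\sd(K^\circ).
\]
This gives the coefficient of $\sqrt\delta$ in the error, within a factor $4/\sqrt3$, for every polyhedral function at every point, and for every convex set at every boundary point. As a consequence, \emph{every} polyhedron with a nondegenerate vertex has a point at which the error exceeds $\sqrt{n\delta}/11$ for all small $\delta$.

\smallskip
\noindent\textbf{(iii) The worst-case error in every Lipschitz class.}
Let $D\subset\R^n$ be any compact convex set. We determine, up to universal constants and for all $\delta>0$, the largest error among convex functions with subgradients in $D$. It is the fixed point of a local Gaussian width of $D$. For instance, for $\lambda=1$ and functions that are $1$-Lipschitz in the $\ell_\infty$ norm, it has order
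\[
\sqrt{n\delta}\quad\text{if }\delta\le n^{-2},\qquad
\min\big\{1,(\delta\log(en^2\delta))^{1/4}\big\}\quad\text{if }\delta\ge n^{-2}.
\]
In this class, a fixed accuracy is thus reached with $\delta$ of order $1/\log n$, whereas \eqref{eq:known} requires $\delta$ of order $1/n$.

\smallskip
Several of our ingredients come from other areas. The expected divergence of an estimator is its number of degrees of freedom \cite{Stein,MW}, and the statistical dimension was introduced in \cite{ALMT}. Perturbed minimizers serve as substitutes for posterior samples in randomize-then-optimize methods \cite{BSHL,EDA}. Our proof of \eqref{eq:main} uses McCann's displacement interpolation \cite{McCann}, in the manner of Cordero-Erausquin \cite{Cordero}, and Caffarelli's contraction theorem \cite{Caffarelli}. The new step is to interpolate between the optimal transport map and the proximal mapping. The Gaussian width of the set of gradients was proposed by Eldan \cite{Eldan} as a measure of the complexity of a Gibbs measure, and Corollary~\ref{cor:width} is in the spirit of his mean-field bounds. The localization used for the upper bound in (iii) is standard in least squares estimation (see \cite{Chatterjee}). To our knowledge, the Wasserstein comparison, the bound \eqref{eq:main}, and the two-sided estimates in (ii) and (iii) are new.

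Section~\ref{sec:prelim} fixes the notation and defines the effective dimension. Sections~\ref{sec:main}, \ref{sec:cones} and \ref{sec:lip} prove (i), (ii) and (iii), respectively. Two auxiliary lemmas and a limit computation are placed in the appendices.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of $\R^n$, and $\B$ for the closed unit ball. The indicator, distance and support functions of a set $A$ are denoted by $\iota_A$, $d_A$ and $h_A$. The letter $Z$ always stands for a standard Gaussian vector, and $\gamma$ for its law. The \emph{Gaussian width} of a nonempty compact set is $w(A):=\E[h_A(Z)]$; it is invariant under translations. The Wasserstein distance $W_2$ between two laws is the infimum of $(\E\|X-X'\|^2)^{1/2}$ over their couplings. We write $a\asymp b$ if $a/b$ lies between two positive universal constants.

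A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. Our standing assumption is the following.
\begin{enumerate}[label=\textup{(H)}]
\item\label{H} The function $f\colon\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and $\rho$-weakly convex, $\dom f$ has nonempty interior, $0<\lambda<1/\rho$, and $\mu:=\frac1\lambda-\rho$.
\end{enumerate}
For convex $f$ we always take $\rho=0$, with $1/0=+\infty$. For $f=\iota_C$ we also take $\lambda=1$.

We call $F\colon\R^n\to\R^n$ a \emph{proximal map} if it is $1$-Lipschitz and is the gradient of a convex function. These are exactly the maps $\prox_\varphi$ with $\varphi$ proper, lower semicontinuous and convex \cite{Moreau}. If $F$ is a proximal map, then so is $I-F$, and
\begin{equation}\label{eq:firm}
\|F(z)-F(z')\|^2\le\langle F(z)-F(z'),z-z'\rangle\quad\text{for all }z,z'\in\R^n
\end{equation}
(see \cite{BC}). At almost every point, the Jacobian $DF$ exists, is symmetric, and satisfies $0\preceq DF\preceq I$.

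For a closed convex cone $K$ with polar $K^\circ$, every $z$ is the orthogonal sum of $\proj_K(z)$ and $\proj_{K^\circ}(z)$. The \emph{statistical dimension} \cite{ALMT} is
\[
\sd(K):=\E\|\proj_K(Z)\|^2 .
\]
It does not depend on the ambient space, and $\sd(K)+\sd(K^\circ)=n$. Since $h_{K\cap\B}=\|\proj_K(\cdot)\|$, we also have $w(K\cap\B)^2\le\sd(K)$.

We use four classical facts (see \cite{Stein,BLM,AGM}).
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item\label{G1} If $F\colon\R^n\to\R^n$ is Lipschitz, then $\E\langle Z,F(Z)\rangle=\E[\dv F(Z)]$.
\item\label{G2} If $h\colon\R^n\to\R$ is $a$-Lipschitz, then $\operatorname{Var}h(Z)\le a^2$ and, for $t\geq0$, $\PP(h(Z)\le\E h(Z)-t)\le e^{-t^2/(2a^2)}$.
\item\label{G3} If $\gamma(A)\ge\frac12$, then $\PP(d_A(Z)>t)\le\PP(Z_1>t)$ for $t\geq0$, and hence $\E[d_A(Z)^2]\le\frac12$ (Gaussian isoperimetry).
\item\label{G4} If $A$ is a convex body, then $w(A)\ge(\operatorname{vol}A/\operatorname{vol}\B)^{1/n}w(\B)$ (Urysohn's inequality). Moreover, $w(\B)\ge\sqrt{2n/\pi}$.
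\end{enumerate}

\begin{definition}\label{def:eff}
Under \ref{H}, the \emph{effective dimension} at $x\in\R^n$ and $\delta>0$ is
\[
n_\delta(x):=n-\lambda\mu\,\E\big[(\dv\prox_{\lambda f})(x+\lambda\sqrt{\mu\delta}\,Z)\big].
\]
\end{definition}

It is convenient to remove the parameters. We call $\varphi\colon\R^n\to[0,+\infty]$ \emph{normalized} if it is convex and lower semicontinuous, $\varphi(0)=0$, and $\dom\varphi$ has nonempty interior. In that case, $\nu_\varphi$ denotes the probability measure proportional to $e^{-\varphi}\gamma$.

\begin{lemma}\label{lem:norm}
Assume \ref{H}, and fix $x\in\R^n$ and $\delta>0$. Set $p:=\prox_{\lambda f}(x)$, $s:=\sqrt{\delta/\mu}$, and
\begin{equation}\label{eq:phi}
\varphi(u):=\frac{g(p+su)-g(p)}{\delta}-\frac12\|u\|^2 .
\end{equation}
Then $\varphi$ is normalized, $\sigma_\delta$ is the image of $\nu_\varphi$ under $u\mapsto p+su$, and
\begin{equation}\label{eq:rescale}
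p+s\prox_\varphi(z)=\prox_{\lambda f}(x+\lambda\sqrt{\mu\delta}\,z)\quad\text{for all }z\in\R^n.
\end{equation}
Moreover, with $R:=I-\prox_\varphi$,
\begin{equation}\label{eq:neff}
n_\delta(x)=\E[\dv R(Z)]=\E\langle Z,R(Z)\rangle\in[0,n].
\end{equation}
\end{lemma}

\begin{proof}
The function $g$ is $\mu$-strongly convex with minimizer $p$, so $\varphi$ is convex and nonnegative. The statement about $\sigma_\delta$ is a change of variables. A point $u$ minimizes $\varphi(u)+\frac12\|u-z\|^2$ if and only if $y=p+su$ minimizes $g(y)-\sqrt{\mu\delta}\,\langle z,y\rangle$. Completing the square gives \eqref{eq:rescale}. Finally, \eqref{eq:neff} follows by differentiating \eqref{eq:rescale} and using $\lambda\sqrt{\mu\delta}/s=\lambda\mu$, \ref{G1}, and $0\preceq DR\preceq I$.
\end{proof}

\section{Dimension-Free Rates for Nonsmooth Functions}\label{sec:main}

Our first result compares $\sigma_\delta$ with the law of a perturbed proximal point, and with a Gaussian measure centered at the exact one.

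\begin{theorem}\label{thm:main}
Assume \ref{H}, and fix $x\in\R^n$ and $\delta>0$. Let $\pi_\delta$ be the law of $\prox_{\lambda f}(x+\lambda\sqrt{\mu\delta}\,Z)$. Then
\begin{equation}\label{eq:W2}
W_2(\sigma_\delta,\pi_\delta)\le\sqrt{\frac{n_\delta(x)\,\delta}{\mu}}
\end{equation}
and
\begin{equation}\label{eq:bias}
\|m_\delta(x)-\prox_{\lambda f}(x)\|\le W_2\Big(\sigma_\delta,\mathcal N\big(\prox_{\lambda f}(x),\tfrac\delta\mu I\big)\Big)\le\sqrt{\frac83\cdot\frac{n_\delta(x)\,\delta}{\mu}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $p$, $s$, $\varphi$ and $R$ be as in Lemma~\ref{lem:norm}, and put $P:=\prox_\varphi$. Let $q(u)=c\,e^{-\varphi(u)-\|u\|^2/2}$ be the Lebesgue density of $\nu_\varphi$. By Lemma~\ref{lem:transport}, there is a proximal map $T$ such that $T(Z)\sim\nu_\varphi$ and
\begin{equation}\label{eq:MA}
q(T(z))\det DT(z)=(2\pi)^{-n/2}e^{-\|z\|^2/2}\quad\text{for a.e. }z.
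\end{equation}
Write $A:=DT$ and $B:=DP$. Let $\Omega$ be a Borel set of full measure on which these matrices exist and are symmetric, and on which \eqref{eq:MA} holds. On $\Omega$ we have $A\succ0$ and $\varphi(T)<\infty$. Inside expectations, all maps are evaluated at $Z$.

Since $R(z)\in\partial\varphi(P(z))$ and $\varphi(0)=0$, we have
\begin{equation}\label{eq:phiP}
0\le\varphi(P(z))\le\langle R(z),P(z)\rangle=\langle z,R(z)\rangle-\|R(z)\|^2 .
\end{equation}
In particular, $\varphi(P(Z))$ is integrable.

\smallskip
\noindent\textbf{Claim 1:} For $0<t<1$, the map $T_t:=(1-t)T+tP$ satisfies
\[
\E\left[\frac{q(T_t)\det DT_t}{q(T)\det A}\right]\le1 .
\]
\emph{Proof of Claim 1:} The map $T_t$ is the gradient of a convex function, so its fibers are convex. If $z,z'\in\Omega$ and $T_t(z)=T_t(z')$, then $T_t$ is constant on $[z,z']$, and $DT_t(z)(z'-z)=0$. As $DT_t(z)\succeq(1-t)A(z)\succ0$, this forces $z=z'$. Thus the Lipschitz map $T_t$ is injective on $\Omega$. By \eqref{eq:MA} and the area formula, the expectation equals
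\[
\int_\Omega q(T_t(z))\det DT_t(z)\,dz=\int_{T_t(\Omega)}q(u)\,du\le1 .
\]

\noindent\textbf{Claim 2:} The variables $\varphi(T)$ and $\tr(A^{-1}B)$ are integrable, and
\[
\E\big[\varphi(T)-\varphi(P)+\langle T,T-P\rangle\big]\le n-\E\tr(A^{-1}B).
\]
\emph{Proof of Claim 2:} Let $\theta_1,\dots,\theta_n\ge0$ be the eigenvalues of $A^{-1/2}BA^{-1/2}$. By convexity, $\varphi(T_t)\le(1-t)\varphi(T)+t\varphi(P)$. Hence the ratio in Claim~1 is at least $e^{tX_t}\ge1+tX_t$, where
\[
X_t:=\varphi(T)-\varphi(P)+\langle T,T-P\rangle-\frac t2\|T-P\|^2+\frac1t\sum_{i=1}^n\log(1-t+t\theta_i).
\]
For $t\le\frac12$, the last term is at least $-2n$. Also, $\varphi(T)\ge0$, and $T$ and $P$ grow at most linearly. So $X_t$ has an integrable minorant that does not depend on $t\in(0,\frac12]$, and Claim~1 gives $\E X_t\le0$. As $t\downarrow0$, the last term tends to $\tr(A^{-1}B)-n$. Fatou's lemma yields
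\[
\E\big[\varphi(T)-\varphi(P)+\langle T,T-P\rangle+\tr(A^{-1}B)-n\big]\le0.
\]
Here $\varphi(T)$ and $\tr(A^{-1}B)$ are nonnegative, and the other terms are integrable. The claim follows.

\smallskip
\noindent\textbf{Claim 3:} $\E\big[\varphi(T)-\varphi(P)+\langle T-Z,T-P\rangle\big]\le n_\delta(x)$.

\noindent\emph{Proof of Claim 3:} By \ref{G1}, $\E\langle Z,T-P\rangle=\E\tr(A-B)$. Subtracting this identity from Claim~2, we bound the left-hand side by
\[
\E\big[n+\tr B-\tr A-\tr(A^{-1}B)\big].
\]
The squared Frobenius norm of $A^{1/2}-A^{-1/2}B^{1/2}$ equals $\tr A+\tr(A^{-1}B)-2\tr B^{1/2}$, so this quantity is nonnegative. Since $0\preceq B\preceq I$, we obtain
\[
n+\tr B-\tr A-\tr(A^{-1}B)\le\tr\big((I-B^{1/2})^2\big)\le\tr(I-B).
\]
The expectation of the last term is $n_\delta(x)$, by \eqref{eq:neff}.

\smallskip
\noindent\textbf{Claim 4:} $\E\|T-P\|^2\le n_\delta(x)$ and $\E\|T-Z\|^2\le\frac83n_\delta(x)$.

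\noindent\emph{Proof of Claim 4:} The subgradient inequality gives $\varphi(T)-\varphi(P)\ge\langle Z-P,T-P\rangle$. Inserting it in Claim~3 proves the first estimate. For the second, put $S:=I-T$, so that $\langle T-Z,T-P\rangle=\langle S,S-R\rangle$. From Claim~3, the inequality $\varphi(T)\ge0$, \eqref{eq:phiP} and \eqref{eq:neff}, we get
\[
\E\big[\|S\|^2-\langle S,R\rangle+\|R\|^2\big]\le n_\delta(x)+\E\langle Z,R\rangle=2n_\delta(x).
\]
The integrand equals $\frac34\|S\|^2+\|R-\frac12S\|^2$, which proves the claim.

\smallskip
By Lemma~\ref{lem:norm}, the vectors $p+sT(Z)$, $p+sP(Z)$ and $p+sZ$ have laws $\sigma_\delta$, $\pi_\delta$ and $\mathcal N(p,\frac\delta\mu I)$. Claim~4 therefore gives both Wasserstein bounds. The first inequality in \eqref{eq:bias} holds because $W_2$ dominates the distance between the means.
\end{proof}

\begin{remark}
Since $n_\delta(x)\le n$, the bound \eqref{eq:bias} never exceeds \eqref{eq:known} by more than the factor $\sqrt{8/3}$. When $n_\delta(x)$ is close to $n$, the bounds of \cite{MPV,CPV} have the better constant. No reverse inequality can hold for all $f$ and $x$, because the error vanishes when $g$ is symmetric about its minimizer. Sections~\ref{sec:cones} and \ref{sec:lip} give two general settings in which the bound has the right order.
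\end{remark}

\begin{example}
Let $f$ be convex and $C^2$, with $\nabla^2f\preceq H$ for a fixed matrix $H$. Then $D\prox_{\lambda f}\succeq(I+\lambda H)^{-1}$, so $n_\delta(x)\le\tr\big(\lambda H(I+\lambda H)^{-1}\big)$. This is at most $\min\{\operatorname{rank}H,\lambda\tr H\}$.
\end{example}

The constant $1$ in \eqref{eq:W2} cannot be lowered, as the next example shows.

\begin{example}
Let $f=\iota_K$, where $K$ is a circular cone, and take $x=0$ and $\delta=1$. The second moments of $\sigma_1$ and $\pi_1$ are $n$ and $\sd(K)$. Hence $W_2(\sigma_1,\pi_1)\ge\sqrt n-\sqrt{\sd(K)}$, while $n_1(0)\le n$. As the aperture of $K$ tends to zero, $\sd(K)\to\frac12$. Letting then $n\to\infty$, the ratio of the two sides of \eqref{eq:W2} tends to $1$.
\end{example}

\subsection{Dimension-Free Approximation of Projections onto Convex Sets}
Let $C$ be a polyhedron, and let $F(y)$ be the face of $C$ that contains $\proj_C(y)$ in its relative interior. Near almost every $y$, the map $\proj_C$ coincides with the projection onto the affine hull of $F(y)$. Thus $\dv\proj_C(y)=\dim F(y)$ almost everywhere (cf.\ \cite{MW}), and Theorem~\ref{thm:main} takes the following form.

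\begin{corollary}
Let $C\subset\R^n$ be a polyhedron with nonempty interior. For all $x\in\R^n$ and $\delta>0$,
\[
\|p_\delta(x)-\proj_C(x)\|^2\le\frac83\,\delta\;\E_{Y\sim\mathcal N(x,\delta I)}\big[\operatorname{codim}F(Y)\big].
\]
\end{corollary}

For a closed convex set $C$ with $0$ in its interior, consider the mean gauge
\[
\ell(C):=\E\big[\inf\{t>0:Z\in tC\}\big].
\]
For instance, if $C$ contains $\B$ and is defined by $N$ linear inequalities, then $\ell(C)\le\sqrt{2\log(N+1)}$ in every dimension.

\begin{corollary}\label{cor:gauge}
Let $C\subset\R^n$ be closed and convex, with $0$ in its interior. Let $x\in\R^n$, assume that $4\ell(C)\sqrt\delta\le1$, and set $\eta:=\big(4\ell(C)\|\proj_C(x)\|+\sqrt2\big)\sqrt\delta$. Then
\[
\|p_\delta(x)-\proj_C(x)\|\le2\sqrt{\eta\,(d_C(x)+\eta)} .
\]
\end{corollary}

\begin{proof}
We may assume that $\ell:=\ell(C)>0$, since otherwise $C=\R^n$. Put $s:=\sqrt\delta$, $p:=\proj_C(x)$ and $\Phi:=\frac12d_C^2$. The function $\Phi$ is convex, with gradient $I-\proj_C$. By \eqref{eq:neff}, convexity and Jensen's inequality,
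\begin{align*}
\delta\,n_\delta(x)=\E\langle sZ,\nabla\Phi(x+sZ)\rangle&\le\E[\Phi(x+2sZ)-\Phi(x+sZ)]\\
&\le\E[\Phi(x+2sZ)]-\Phi(x).
\end{align*}
Let $\varepsilon:=4\ell s\le1$. Since $(1-\varepsilon)p+\varepsilon C\subset C$,
\[
d_C(x+2sZ)\le d_C(x)+\varepsilon\|p\|+2s\,d_{2\ell C}(Z).
\]
Markov's inequality gives $\gamma(2\ell C)\ge\frac12$. By \ref{G3}, the $L^2$ norm of the right-hand side is then at most $d_C(x)+\eta$. Hence $\delta\,n_\delta(x)\le\eta\,d_C(x)+\eta^2/2$, and \eqref{eq:bias} concludes the proof.
\end{proof}

For $x\notin C$, this bound has order $\delta^{1/4}$. That exponent cannot be improved uniformly in the dimension.

\begin{example}
Fix $\delta\in(0,1)$ and let
\[
C_N:=\big\{(t_1,t_2,z)\in\R^2\times\R^N:\ t_2\le1,\ \ \delta^{1/4}t_1+t_2+\|z\|/\sqrt N\le1\big\}.
\]
Then $\ell(C_N)\le3$, and $x=(0,2,0)$ projects to $(0,1,0)$. Under $\mathcal N(0,\delta I_N)$, the variable $\|z\|/\sqrt N$ tends to $\sqrt\delta$ in probability as $N\to\infty$. So the first two coordinates of $p_\delta(x)$ converge to the smoothed projection of $(0,2)$ onto the planar set $\{t_2\le1,\ \delta^{1/4}t_1+t_2\le1-\sqrt\delta\}$. The metric projection of $(0,2)$ onto this set is $(-\delta^{1/4},1)$. Applying \eqref{eq:known} in the plane, we find
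\[
\liminf_{N\to\infty}\|p_\delta(x)-\proj_{C_N}(x)\|\ge\delta^{1/4}-\sqrt{2\delta}.
\]
\end{example}

\section{Two-Sided Estimates for Cones and Polyhedra}\label{sec:cones}

In this section, we show that Theorem~\ref{thm:main} can be reversed for cones. Let $K$ be a closed convex cone, let $V$ be its linear span, and put $Z_V:=\proj_V(Z)$. We define
\[
b_K:=\E[Z_V\mid Z_V\in K],\qquad\Delta(K):=\dim V-\sd(K)=\sd(K^\circ\cap V).
\]
If $K$ has nonempty interior, then $\Delta(K)=\sd(K^\circ)$, and the smoothed projection onto $K$ satisfies $p_\delta(0)=\sqrt\delta\,b_K$.

\begin{theorem}\label{thm:cone}
Every closed convex cone $K\subset\R^n$ satisfies
\[
\tfrac12\,\Delta(K)\le\|b_K\|^2\le\tfrac83\,\Delta(K).
\]
\end{theorem}

\begin{proof}
The case $K=\{0\}$ is trivial. Otherwise we work in $V$, and so we may assume that $K$ has nonempty interior. For $f=\iota_K$ and $x=0$, Lemma~\ref{lem:norm} gives $\varphi=\iota_K$ and $R=\proj_{K^\circ}$. Hence
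\[
n_\delta(0)=\E\langle Z,\proj_{K^\circ}(Z)\rangle=\sd(K^\circ),
\]
and the upper bound is \eqref{eq:bias}.

For the lower bound, let $T$ be the map of Lemma~\ref{lem:transport} for $\varphi=\iota_K$, so that $\E\,T(Z)=b_K$. The event $\{Z\in K\}$ depends only on the direction of $Z$, which is independent of $\|Z\|$. Therefore $\E\|T(Z)\|^2=n$. If $Z'$ is an independent copy of $Z$, then \eqref{eq:firm} gives
\begin{align*}
\E\langle Z,T(Z)\rangle&=\tfrac12\E\langle Z-Z',T(Z)-T(Z')\rangle\\
&\ge\tfrac12\E\|T(Z)-T(Z')\|^2=n-\|b_K\|^2 .
\end{align*}
Since $T(Z)\in K$ almost surely, we conclude that
\[
\sd(K^\circ)=\E[d_K(Z)^2]\le\E\|Z-T(Z)\|^2=2n-2\,\E\langle Z,T(Z)\rangle\le2\|b_K\|^2.\qedhere
\]
\end{proof}

For polyhedral functions, the leading term of the error is the barycenter of a cone. We write $f'(p;u)$ for the directional derivative.

\begin{theorem}\label{thm:poly}
Let $f$ be a polyhedral convex function whose domain has nonempty interior. Fix $\lambda>0$ and $x\in\R^n$, set $p:=\prox_{\lambda f}(x)$, and consider the critical cone
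\[
K:=\{u\in\R^n:\ \lambda f'(p;u)=\langle x-p,u\rangle\}.
\]
Then $(m_\delta(x)-p)/\sqrt{\lambda\delta}\to b_K$ as $\delta\to0^+$. Consequently,
\[
\tfrac12\,\Delta(K)\le\lim_{\delta\to0^+}\frac{\|m_\delta(x)-\prox_{\lambda f}(x)\|^2}{\lambda\delta}\le\tfrac83\,\Delta(K).
\]
\end{theorem}

\begin{proof}
The limit is computed in Appendix~\ref{app:poly}. The inequalities then follow from Theorem~\ref{thm:cone}.
\end{proof}

\begin{example}
The first sharpness example of \cite{MPV} is $f(y)=\sum_i\max\{y_i,0\}$ at $x=0$. Its critical cone is the negative orthant, for which $\Delta(K)=n/2$ and $\|b_K\|^2=2n/\pi$. The second is a thin circular cone, for which $\Delta(K)$ is close to $n-\frac12$. In both cases the factor $n$ comes from a large polar cone. The orthant also shows that $\frac83$ cannot be replaced by a number below $\frac4\pi$ in Theorem~\ref{thm:cone} or in \eqref{eq:main}. We do not know the best constant.
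\end{example}

\subsection{The Leading Coefficient for Projections}
At points of $C$, polyhedrality is not needed. Let $T_C(x)$ and $N_C(x)$ denote the tangent and normal cones.

\begin{corollary}\label{cor:boundary}
Let $C\subset\R^n$ be a closed convex set with nonempty interior, and let $x\in C$. Then
\[
\tfrac12\sd(N_C(x))\le\lim_{\delta\to0^+}\frac{\|p_\delta(x)-x\|^2}{\delta}\le\tfrac83\sd(N_C(x)).
\]
\end{corollary}

\begin{proof}
We have $p_\delta(x)-x=\sqrt\delta\,\E[Z\mid Z\in(C-x)/\sqrt\delta]$. As $\delta\downarrow0$, the sets $(C-x)/\sqrt\delta$ increase to a convex cone with closure $T_C(x)$. The boundary of a convex set is negligible, so the conditional expectation tends to $b_{T_C(x)}$ by dominated convergence. It remains to apply Theorem~\ref{thm:cone}.
\end{proof}

\begin{example}
Let $C$ be the positive semidefinite cone, with the Frobenius inner product, and let $x\in C$ have a kernel of dimension $j$. Then $N_C(x)$ is isometric to the positive semidefinite cone of order $j$. That cone is self-dual, so its statistical dimension is $j(j+1)/4$. The limit in Corollary~\ref{cor:boundary} thus lies between $j(j+1)/8$ and $2j(j+1)/3$, whatever the size of the matrices.
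\end{example}

A polyhedron may have very narrow normal cones at all of its vertices. Nevertheless, one nondegenerate vertex is enough to make the ambient dimension appear at some point $x$ as $\delta\to0^+$.

\begin{corollary}\label{cor:vertex}
Let $C\subset\R^n$ be a polyhedron with nonempty interior, and let $p$ be a vertex of $C$ that lies on exactly $n$ facets. Then there is a point $x$ with $\proj_C(x)=p$ and
\[
\lim_{\delta\to0^+}\frac{\|p_\delta(x)-\proj_C(x)\|}{\sqrt{n\delta}}\ge\frac1{\sqrt{32\pi}}>\frac1{11}.
\]
\end{corollary}

\begin{proof}
The cone $T_C(p)$ is generated by a basis $a_1,\dots,a_n$ of $\R^n$. Put $k:=\lceil n/2\rceil$. For $J\subset\{1,\dots,n\}$ with $|J|=k$, let $K_J$ be the cone generated by $(a_i)_{i\in J}$, let $V_J$ be its span, and let $N_J:=K_J^\circ\cap V_J$. The standard Gaussian measure of $N_J$ in $V_J$ is
\[
\beta_J:=\PP\big(\langle a_i,Z\rangle\le0\text{ for all }i\in J\big).
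\]
This is also the fraction of the unit ball of $V_J$ that lies in $N_J$.

For every $z$, either $z$ or $-z$ satisfies at least $k$ of the inequalities $\langle a_i,\cdot\rangle\le0$. Hence $\sum_J\beta_J\ge\frac12$. Since $\binom nk\le2^{n-1}$, some $J$ has $\beta_J\ge2^{-n}\ge4^{-k}$. Applying \ref{G4} in $V_J$, we obtain
\[
\Delta(K_J)=\sd(N_J)\ge w(N_J\cap\B)^2\ge\frac1{16}\cdot\frac{2k}\pi\ge\frac n{16\pi}.
\]
Choose $v$ with $\langle v,a_i\rangle=0$ for $i\in J$ and $\langle v,a_i\rangle=-1$ for $i\notin J$. Then $x:=p+v$ projects to $p$, and its critical cone is $T_C(p)\cap v^\perp=K_J$. Theorem~\ref{thm:poly} gives the result.
\end{proof}

We do not know whether a bound of this order holds for polytopes all of whose vertices are degenerate.

\section{Sharp Rates for Lipschitz Functions}\label{sec:lip}

We now keep $\delta$ fixed and consider the worst case over a class of functions. Let $D\subset\R^n$ be nonempty, compact and convex. Let $\mathcal F(D)$ be the class of convex functions $f\colon\R^n\to\R$ such that $\partial f(y)\subset D$ for all $y$. If $D$ is the dual unit ball of a norm, these are the convex functions that are $1$-Lipschitz for that norm. For fixed $\lambda>0$, set
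\[
\mathcal E_\delta(D):=\sup_{f\in\mathcal F(D)}\ \sup_{x\in\R^n}\|m_\delta(x)-\prox_{\lambda f}(x)\|.
\]

\begin{definition}
Let $Q:=\lambda D$. The \emph{local width} and the \emph{critical radius} are
\begin{align*}
\omega(r)&:=\sup_{v\in Q}w\big((Q-v)\cap r\B\big),\\
r_\delta(D)&:=\sup\big\{r\in[0,\diam Q]:\ r^2\le\sqrt{\lambda\delta}\,\omega(r)\big\}.
\end{align*}
\end{definition}

Each set $Q-v$ is convex and contains $0$, so $r\mapsto\omega(r)/r$ is nonincreasing. In particular, multiplying $\omega$ by a constant changes $r_\delta(D)$ by at most the same factor.

\begin{theorem}\label{thm:lip}
For every nonempty compact convex set $D\subset\R^n$ and all $\lambda,\delta>0$,
\[
\frac{r_\delta(D)}{2000}\le\mathcal E_\delta(D)\le5\,r_\delta(D).
\]
\end{theorem}

\begin{proof}
Put $s:=\sqrt{\lambda\delta}$.

\smallskip
\noindent\textbf{Claim 1:} $\mathcal E_\delta(D)\le\diam Q$.

\noindent\emph{Proof of Claim 1:} Let $f\in\mathcal F(D)$. By optimality, $x-\prox_{\lambda f}(x)\in Q$ for every $x$. Since $e^{-g/\delta}\in W^{1,1}(\R^n)$, we have $\int\nabla g\,d\sigma_\delta=0$. This means that $x-m_\delta(x)=\lambda\int\nabla f\,d\sigma_\delta$, which also belongs to $Q$.

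\smallskip
\noindent\textbf{Claim 2:} If $r>0$ and $s\,\omega(r)\le r^2$, then $\mathcal E_\delta(D)\le5r$.

\noindent\emph{Proof of Claim 2:} Fix $f\in\mathcal F(D)$ and $x$, and put $v:=x-\prox_{\lambda f}(x)\in Q$. With $R$ as in Lemma~\ref{lem:norm}, formula \eqref{eq:rescale} shows that
\[
U:=sR(Z)=\big(x+sZ-\prox_{\lambda f}(x+sZ)\big)-v\in Q-v .
\]
Since $R(0)=0$, \eqref{eq:firm} and \eqref{eq:neff} give
\begin{equation}\label{eq:U}
\|U\|^2\le s\langle Z,U\rangle,\qquad s^2n_\delta(x)=\E\big[s\langle Z,U\rangle\big].
\end{equation}
Let $L:=(Q-v)\cap r\B$ and $X:=s\,h_L(Z)\ge0$. Then $\E X\le r^2$, and $\E X^2\le(1+2\pi)r^4$ by Lemma~\ref{lem:moment}.

If $\|U\|\le r$, then $s\langle Z,U\rangle\le X$. Otherwise $rU/\|U\|\in L$, and so
\[
\|U\|^2\le s\langle Z,U\rangle\le\|U\|X/r .
\]
This gives first $\|U\|\le X/r$, and then $s\langle Z,U\rangle\le X^2/r^2$. Combining the two cases,
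\[
s^2n_\delta(x)\le\E X+\E X^2/r^2\le(2+2\pi)r^2 .
\]
The claim follows from \eqref{eq:bias}, because $\frac83(2+2\pi)<25$.

\smallskip
\noindent\textbf{Claim 3:} If $0<r<r_\delta(D)$, then $\mathcal E_\delta(D)\ge r/2000$.

\noindent\emph{Proof of Claim 3:} The monotonicity of $\omega(r)/r$ gives $s\,\omega(r)>r^2$. So there is $v\in Q$ for which $L:=(Q-v)\cap r\B$ satisfies
\[
\tau:=\frac{w(L)}r\ge\frac rs .
\]
Since $r\le\diam Q$, some point of $Q$ is at distance at least $r/2$ from $v$. By convexity, $\frac r2\xi\in L$ for some unit vector $\xi$. Define
\[
M:=\tfrac34\big(\tfrac r2\xi\big)+\tfrac14L\subset L .
\]
Then $w(M)=\tau r/4$, and $\langle u,\xi\rangle\ge\frac{3r}8-\frac r4=\frac r8$ for all $u\in M$. Consider
\[
f(y):=\frac1\lambda\Big(\langle v,y\rangle+\frac1{64}\max\{0,h_M(y)\}\Big),\qquad x:=v .
\]
The subgradients of $\lambda f$ lie in $v+L\subset Q$, so $f\in\mathcal F(D)$. Moreover, $\prox_{\lambda f}(x)=0$, and the function \eqref{eq:phi} is $\varphi=\frac1{64s}\max\{0,h_M\}$.

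Integration by parts gives $m_\delta(x)=-s\int\nabla\varphi\,d\nu_\varphi$. Almost everywhere, $\nabla\varphi$ belongs to $\frac1{64s}M$ on $\{h_M>0\}$ and vanishes on $\{h_M\le0\}$. Therefore
\begin{equation}\label{eq:lower}
\|m_\delta(x)\|\ge-\langle m_\delta(x),\xi\rangle\ge\frac r{512}\,\nu_\varphi(\{h_M>0\}).
\end{equation}
It remains to bound the last factor from below. Let $\beta:=\gamma(\{h_M\le0\})$. The set $\{h_M\le0\}$ lies in a half-space through the origin, so $\beta\le\frac12$. Since $h_M$ is $r$-Lipschitz with mean $\tau r/4$, \ref{G2} also gives $\beta\le e^{-\tau^2/32}$. On the other hand, $\max\{0,h_M\}\le h_L$, so
\[
\E\varphi(Z)\le\frac{w(L)}{64s}=\frac{\tau r}{64s}\le\frac{\tau^2}{64}.
\]
By Jensen's inequality,
\[
\nu_\varphi(\{h_M\le0\})=\frac{\beta}{\E e^{-\varphi(Z)}}\le\beta\,e^{\tau^2/64}\le\sqrt\beta\le\frac1{\sqrt2}.
\]
As $(1-2^{-1/2})/512>1/2000$, the claim follows from \eqref{eq:lower}.

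\smallskip
Claim~3 proves the lower bound. If $r_\delta(D)=\diam Q$, the upper bound follows from Claim~1. Otherwise, Claim~2 applies to every $r\in(r_\delta(D),\diam Q]$, and we let $r\downarrow r_\delta(D)$.
\end{proof}

Without localization, we obtain a simple explicit rate.

\begin{corollary}\label{cor:width}
For all $f\in\mathcal F(D)$, $x\in\R^n$ and $\lambda,\delta>0$,
\[
\|m_\delta(x)-\prox_{\lambda f}(x)\|\le2\,\lambda^{3/4}\,w(D)^{1/2}\,\delta^{1/4}.
\]
In particular, if $f$ is the maximum of $N$ affine functions whose slopes have norm at most $G$, the error is at most $2\,(2\lambda^3G^2\,\delta\log N)^{1/4}$ in every dimension.
\end{corollary}

\begin{proof}
By \eqref{eq:U}, $s^2n_\delta(x)\le s\,w(Q-v)=s\lambda\,w(D)$, and we apply \eqref{eq:bias}. For the last assertion, take for $D$ the convex hull of the slopes, which has width at most $G\sqrt{2\log N}$.
\end{proof}

We close with two classes for which the critical radius is explicit. In both, $\lambda=1$ and $D=-D$. Then $(D-v)\cap r\B\subset2(D\cap r\B)$ for $v\in D$, so $\omega(r)\asymp w(D\cap r\B)$.

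\begin{example}
Let $D$ be the unit ball of $\ell_1^n$. It is known (see \cite{GLMP}) that $w(D\cap r\B)\asymp r\sqrt n$ for $r\le n^{-1/2}$, and that $w(D\cap r\B)\asymp\sqrt{\log(enr^2)}$ for $n^{-1/2}\le r\le2$. Solving for the critical radius gives
\[
\mathcal E_\delta(D)\asymp
\begin{cases}
\sqrt{n\delta}&\text{if }\delta\le n^{-2},\\[2pt]
\min\big\{1,(\delta\log(en^2\delta))^{1/4}\big\}&\text{if }\delta\ge n^{-2}.
\end{cases}
\]
For $\delta=1/n$, the bound \eqref{eq:known} equals $1$. The true worst-case error has order $(\log(en)/n)^{1/4}$, which matches Corollary~\ref{cor:width}.
\end{example}

\begin{example}
Fix $\alpha>\frac12$, and let $D_n\subset\R^n$ be the ellipsoid with semi-axes $j^{-\alpha}$, $1\le j\le n$. Within a factor $\sqrt2$, the set $D_n\cap r\B$ is the ellipsoid with semi-axes $\min\{r,j^{-\alpha}\}$. Hence $\omega(r)^2\asymp\sum_{j\le n}\min\{r^2,j^{-2\alpha}\}$. For $r\le2$, the full series has order $r^{2-1/\alpha}$. It follows that, for $0<\delta\le1$,
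\[
c_\alpha\,\delta^{\frac{\alpha}{2\alpha+1}}\le\sup_{n\ge1}\mathcal E_\delta(D_n)\le C_\alpha\,\delta^{\frac{\alpha}{2\alpha+1}},
\]
with positive constants that depend only on $\alpha$. Every exponent in $(\frac14,\frac12)$ is therefore the exact dimension-free rate of some Lipschitz class.
\end{example}

\begin{thebibliography}{99}

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3:224--294, 2014.

\bibitem{AGM} S.~Artstein-Avidan, A.~Giannopoulos, and V.~D. Milman. \emph{Asymptotic geometric analysis, Part I}. American Mathematical Society, Providence, RI, 2015.

\bibitem{BSHL} J.~M. Bardsley, A.~Solonen, H.~Haario, and M.~Laine. Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems. \emph{SIAM J. Sci. Comput.}, 36:A1895--A1910, 2014.

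\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex analysis and monotone operator theory in Hilbert spaces}. Springer, Cham, 2nd edition, 2017.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration inequalities}. Oxford University Press, Oxford, 2013.

\bibitem{Brenier} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem{Caffarelli} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214:547--563, 2000. Erratum, 225:449--450, 2002.

\bibitem{Chatterjee} S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 42:2340--2381, 2014.

\bibitem{CPV} G.~Contador, P.~P\'erez-Aros, and E.~Vilches. Sharp bounds for stochastic proximal and projection estimators via radial dominance. arXiv:2607.08670, 2026.

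\bibitem{Cordero} D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 161:257--269, 2002.

\bibitem{DL} J.~Darbon and G.~P. Langlois. On Bayesian posterior mean estimators in imaging sciences and Hamilton--Jacobi partial differential equations. \emph{J. Math. Imaging Vision}, 63:821--854, 2021.

\bibitem{DCF} N.~Di, E.~C. Chi, and S.~W. Fung. Operator splitting with Hamilton--Jacobi-based proximals. arXiv:2601.22370, 2026.

\bibitem{Eldan} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 28:1548--1596, 2018.

\bibitem{EDA} J.~M. Everink, Y.~Dong, and M.~S. Andersen. Bayesian inference with projected densities. \emph{SIAM/ASA J. Uncertain. Quantif.}, 11:1025--1043, 2023.

\bibitem{GLMP} Y.~Gordon, A.~E. Litvak, S.~Mendelson, and A.~Pajor. Gaussian averages of interpolated bodies and applications to approximate reconstruction. \emph{J. Approx. Theory}, 149:59--73, 2007.

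\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Research Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{McCann} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128:153--179, 1997.

\bibitem{MW} M.~Meyer and M.~Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.}, 28:1083--1104, 2000.

\bibitem{MPV} D.~Morales, P.~P\'erez-Aros, and E.~Vilches. Convergence rates for stochastic proximal and projection estimators. arXiv:2602.06750, 2026.

\bibitem{Moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{OHF} S.~Osher, H.~Heaton, and S.~W. Fung. A Hamilton--Jacobi-based proximal operator. \emph{Proc. Natl. Acad. Sci. USA}, 120(14), 2023.

\bibitem{Stein} C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151, 1981.

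\bibitem{TFHO} R.~J. Tibshirani, S.~W. Fung, H.~Heaton, and S.~Osher. Laplace meets Moreau: smooth approximation to infimal convolutions using Laplace's method. \emph{J. Mach. Learn. Res.}, 26, 2025.

\end{thebibliography}

\appendix
\section{Auxiliary lemmas}

The first lemma collects known results from optimal transport.

\begin{lemma}\label{lem:transport}
Let $\varphi$ be normalized, and let $q$ be the Lebesgue density of $\nu_\varphi$. There is a proximal map $T$ such that $T(Z)$ has law $\nu_\varphi$, and it satisfies \eqref{eq:MA}.
\end{lemma}

\begin{proof}
By Brenier's theorem \cite{Brenier}, the gradient of some convex function maps $\gamma$ to $\nu_\varphi$. If $\varphi$ is finite, Caffarelli's contraction theorem \cite[Theorem~11]{Caffarelli} states that this map is $1$-Lipschitz.

In general, the Moreau envelopes $\varphi_k:=\inf_u\{\varphi(u)+\frac k2\|\cdot-u\|^2\}$ are finite and normalized, and they increase to $\varphi$. Hence $\nu_{\varphi_k}\to\nu_\varphi$ in total variation. The corresponding maps $T_k$ are $1$-Lipschitz, and the sequence $T_k(0)$ is bounded by tightness. So a subsequence converges locally uniformly to a proximal map $T$ with $T(Z)\sim\nu_\varphi$.

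Finally, the Jacobian equation \eqref{eq:MA} holds for any gradient of a convex function that maps the Gaussian density to $q$; see \cite[Theorem~4.4]{McCann}.
\end{proof}

\begin{lemma}\label{lem:moment}
If $L\subset\R^n$ is compact and $0\in L$, then $\E[h_L(Z)^2]\le(1+2\pi)\,w(L)^2$.
\end{lemma}

\begin{proof}
Let $u\in L$ have maximal norm. Then $w(L)\ge\E\max\{0,\langle u,Z\rangle\}=\|u\|/\sqrt{2\pi}$. Since $h_L$ is $\|u\|$-Lipschitz, \ref{G2} gives $\operatorname{Var}h_L(Z)\le2\pi\,w(L)^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

\noindent\textbf{Step 1: Reduction to a sublinear function.}
Put $v:=(x-p)/\lambda\in\partial f(p)$ and $\psi(u):=f'(p;u)-\langle v,u\rangle$. The function $\psi$ is nonnegative, sublinear and polyhedral. Its domain has nonempty interior, and $K=\{\psi=0\}$. On the polyhedral cone $\dom\psi$, it is a maximum of finitely many linear forms. Hoffman's error bound \cite{Hoffman} therefore provides $\kappa>0$ such that
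\begin{equation}\label{eq:hoffman}
\psi(u)\ge\kappa\,d_K(u)\quad\text{for all }u\in\R^n.
\end{equation}
With $s:=\sqrt{\lambda\delta}$ and $\varepsilon:=\sqrt{\delta/\lambda}$, the function \eqref{eq:phi} is
\[
\varphi_\delta(u)=\frac{f(p+su)-f(p)-s\langle v,u\rangle}{\delta}.
\]
Convexity gives $\varphi_\delta\ge\psi/\varepsilon$. Since $f$ is polyhedral, there is $r_0>0$ such that equality holds for $\|u\|\le r_0/s$. By Lemma~\ref{lem:norm}, we must show that the mean of $\nu_{\varphi_\delta}$ tends to $b_K$.

\smallskip
\noindent\textbf{Step 2: Rescaling the transverse directions.}
Let $V$ be the span of $K$, and write $u=a+\varepsilon c$ with $a\in V$ and $c\in V^\perp$. If one of these spaces is $\{0\}$, we equip it with the unit point mass. Under $\nu_{\varphi_\delta}$, the pair $(a,c)$ has density proportional to
\[
G_\delta(a,c):=\exp\Big(-\varphi_\delta(a+\varepsilon c)-\tfrac12\|a\|^2-\tfrac{\varepsilon^2}2\|c\|^2\Big).
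\]
As $d_K(a+\varepsilon c)\ge\varepsilon\|c\|$, inequality \eqref{eq:hoffman} yields
\begin{equation}\label{eq:dom}
G_\delta(a,c)\le\exp\big(-\kappa\|c\|-\tfrac12\|a\|^2\big).
\end{equation}

\noindent\textbf{Step 3: The pointwise limit.}
Fix $(a,c)$. For small $\delta$, we have $\varphi_\delta(a+\varepsilon c)=\psi(a/\varepsilon+c)$. If $a\notin K$, this tends to $+\infty$ by \eqref{eq:hoffman}. Suppose now that $a$ lies in the relative interior of $K$, and set
\[
\bar\psi(c):=\inf_{a'\in V}\psi(a'+c).
\]
For each $a'\in V$, we have $a/\varepsilon-a'\in K$ when $\varepsilon$ is small. By subadditivity,
\[
\bar\psi(c)\le\psi(a/\varepsilon+c)\le\psi(a/\varepsilon-a')+\psi(a'+c)=\psi(a'+c).
\]
Hence $\psi(a/\varepsilon+c)\to\bar\psi(c)$. It follows that, almost everywhere,
\[
G_\delta(a,c)\longrightarrow\mathbf 1_K(a)\,e^{-\|a\|^2/2}\,e^{-\bar\psi(c)} .
\]

\noindent\textbf{Step 4: Conclusion.}
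The convex function $\bar\psi$ is finite on the projection of $\dom\psi$ onto $V^\perp$, which has nonempty interior in $V^\perp$. So the limit above has positive integral. It is a product of a function of $a$ and a function of $c$. By \eqref{eq:dom} and dominated convergence, the mean of $a$ tends to $b_K$, and the mean of $c$ remains bounded. Thus the mean of $u=a+\varepsilon c$ tends to $b_K$. \qed

\end{document}
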